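# One Die or Many: How Much Can Random Decisions Reduce the Risk of a Large Firm?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random decisions cannot lower a law invariant convex risk measure over a convex feasible set, but they can over a discrete one. We determine how much they achieve over sums of many discrete sets. Each of $n$ divisions selects from a finite menu of losses with values in $[0,1]$, the joint distribution is known, and the total loss is assessed by a law invariant convex monetary risk measure. The largest possible gain over the best deterministic decision is $\Theta(1)$ if the divisions face independent risks and randomize independently. It is $\Theta(\sqrt n)$ if either independence requirement is dropped, and $\Theta(n)$ if both are. Our upper bounds do not depend on the menu sizes, and one deterministic decision meets them for all such risk measures at once. The matching examples use fair coins and coherent risk measures that depend on $n$. For a fixed coherent risk measure that is Lipschitz in some $\mathcal L_p$ norm with $p<\infty$, the largest gain with arbitrary dependence is either zero or $\Theta(\sqrt n)$.

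**Keywords:** risk measures; randomized decisions; stochastic dominance; Shapley–Folkman lemma; discrepancy

## 1 Introduction

Suppose that one manager can lower her risk by tossing a coin. What can a firm with a thousand such managers save? Should each of them toss her own coin, or should headquarters toss one for all?

Delage, Kuhn and Wiesemann (2019) show that a convex risk measure never rewards randomization when the feasible set is convex, and that it may do so otherwise. A firm with many divisions lies between these cases. Its feasible set is discrete, but it is a sum of many small sets, and such sums are commonly treated as nearly convex. We ask how much of the result for convex sets survives.

**Example 1 (A Single Division).** *A safe project loses $1/2$. A risky project loses $1$ with probability $1/4$ and nothing otherwise. The manager's risk is the larger of two numbers: the expected loss plus $3/8$, and the average loss over the worst quarter of outcomes. The two projects have risks $7/8$ and $1$. Choosing between them with a fair coin has risk $3/4$.*

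For many divisions, one might try to bound the gain by passing to the convex hull of the feasible set. This loses too much.

**Example 2 (Convexification).** *Division $j$ chooses between the losses $B_j$ and $1-B_j$, where $B_1,\dots,B_n$ are independent fair Bernoulli variables. Risk is the worst-case loss. Every decision, random or not, has risk $n$, while the convex hull contains the sure loss $n/2$.*

We therefore compare random and deterministic decisions directly. The answer depends on whether the divisions' risks may be dependent and on whether their dice may be dependent. Table 1 shows that each kind of dependence contributes a factor $\sqrt n$.

| | Private dice | Shared die |
|---|---|---|
| **Independent risks** | $\Theta(1)$; at most $400$ | $\Theta(\sqrt n)$; at most $4\sqrt n$ |
| **Arbitrary risks** | $\Theta(\sqrt n)$; at most $160\sqrt n$ | $\Theta(n)$; at most $n$ |

**Table 1.** Largest gain from randomization over all firms with $n$ divisions, finite menus and losses in $[0,1]$, and over all law invariant convex monetary risk measures.

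Our contributions are the following.

1. We construct examples that attain all four orders with two projects per division, fair coins and coherent risk measures. In particular, the gain can grow with $n$ as soon as one independence requirement is dropped.
2. We prove the matching upper bounds. Every randomized decision can be replaced by a deterministic one that dominates it in second order after the cash payment listed in Table 1.
3. We show that every fixed coherent risk measure that benefits from randomization at all admits gains of order $\sqrt n$ with dependent risks and one shared coin. This order is exact if the measure is Lipschitz in some $\mathcal L_p$ norm with $p<\infty$.

Section 2 discusses earlier work, and Section 3 states the model and the main theorem. Sections 4 and 5 contain the lower and upper bounds. Section 6 treats fixed risk measures, and Section 7 concludes. Two longer proofs appear in the appendix.

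## 2 A Survey of Related Work

Acciaio and Svindland (2013) study when convex risk measures are concave under mixtures of distributions. Delage et al. (2019) identify mixture-quasiconcavity as the property that rules out gains on all feasible sets. They do not quantify the gains when it fails. Delage and Saif (2022) bound the value of randomization in mixed-integer distributionally robust problems through convex relaxations. By Example 2, a comparison with the relaxation cannot give any sublinear entry of Table 1.

Estimates based on the Shapley–Folkman lemma (Aubin and Ekeland 1976, Kerdreux et al. 2017) also compare with the convex hull. The classical ones grow with the dimension, which for us is unrestricted. Bonnans et al. (2023) obtain dimension-free estimates for objectives with Lipschitz gradients on a Hilbert space. Our risk measures need not be smooth, or even continuous in any $\mathcal L_p$ norm with $p<\infty$.

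In game theory, Rashid (1983) and Azrieli and Shmaya (2013) replace independently mixed equilibria by approximate pure ones. In our normalization, Azrieli and Shmaya incur an error of order $\sqrt{n\log n}$ for menus of fixed size, and an error proportional to the menu size in anonymous games. They must preserve finitely many expected payoffs. We must preserve tail averages at every probability level, however small.

We borrow several tools. Halving the number of undecided variables repeatedly is a standard scheme in discrepancy theory (Beck and Fiala 1981, Spencer 1985), as is the use of Hadamard matrices for lower bounds. Exponential upper estimates are used for derandomization by Raghavan (1988). Our tail estimates combine exponential tilting with the Berry–Esseen theorem, following Talagrand (1995) and Fan et al. (2012). Sharper comparisons of this kind are known for special distributions (Zubkov and Serov 2013, Harremoës 2016). We are not aware of earlier bounds of the orders in Table 1, apart from the trivial upper bound $n$ and the constant lower bound.

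## 3 Randomization in a Divisional Firm

All random variables represent losses and live on a non-atomic probability space. Throughout, a *convex risk measure* is a real-valued functional $\rho$ on the bounded random variables that is law invariant, nondecreasing and convex, and that satisfies $\rho(L+t)=\rho(L)+t$ for $t\in\mathbb R$. It is *coherent* if it is also positively homogeneous.

**Definition 1 (Divisional Problem).** *Each division $j=1,\dots,n$ has a finite menu $A_j$ of projects with losses $\xi_{ja}\in[0,1]$, $a\in A_j$. A pure strategy $x\in\prod_jA_j$ has loss $L_x=\sum_j\xi_{jx_j}$. The risks are independent if the vectors $(\xi_{ja})_{a\in A_j}$, $j=1,\dots,n$, are independent.*

**Definition 2 (Private and Shared Dice).** *A randomized strategy is a random element $X$ of $\prod_jA_j$ that is independent of the losses. A shared die permits every such strategy. Private dice permit those for which $X_1,\dots,X_n$ are independent. The gain of $X$ under $\rho$ is $\min_x\rho(L_x)-\rho(L_X)$.*

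**Theorem 1.** *There is a universal constant $c>0$ such that the following holds for every $n\geq1$ and each setting of Table 1. Let $\lambda_n\in\{1,\sqrt n,n\}$ be the order and $U_n$ the upper bound listed for that setting.*

*(i) For every problem and every randomized strategy $X$ in the setting, there is a pure strategy $x$ with $\rho(L_x)\le\rho(L_X)+U_n$ for all convex risk measures $\rho$.*

*(ii) The setting contains a problem with two projects per division and a strategy using only fair coins whose gain under some coherent risk measure is at least $c\lambda_n$.*

The proof occupies Sections 4 and 5. We begin by removing the risk measure from the problem. Let $V_u(L)=\inf\{t:\mathbb P(L>t)\le u\}$. The conditional value-at-risk with tail mass $q\in(0,1]$ is
$$C_q(L)=\frac1q\int_0^qV_u(L)\,du=\min_t\Big\{t+\frac1q\,\mathbb E(L-t)_+\Big\}.\tag{1}$$
It is at least the conditional mean of $L$ on any event of probability $q$. Define
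$$\Delta(L,M)=\sup_{0<q\le1}\,\{C_q(L)-C_q(M)\}.$$
This is the benchmark-adjusted expected shortfall of Burzoni et al. (2022), and it satisfies the triangle inequality. We use two standard facts (Föllmer and Schied 2011, Sections 2.4 and 4.5; Jouini et al. 2006):
$$\Delta(L,M)\le d\iff \mathbb E(L-d-t)_+\le\mathbb E(M-t)_+\quad\forall t\in\mathbb R,\tag{2}$$
$$\rho(L)\le\rho(M)+\Delta(L,M)\quad\text{for every convex risk measure }\rho.\tag{3}$$

We call $\min_x\Delta(L_x,L_X)$ the *advantage* of $X$. By (3), part (i) of Theorem 1 follows from upper bounds on the advantage. The next lemma reduces part (ii) to lower bounds on it.

**Lemma 1 (Passing to a Coherent Risk Measure).** *If $X$ has advantage at least $d>0$, then the losses can be modified so that $X$ gains at least $d/9$ under a coherent risk measure. The modification preserves independence of the risks.*

*Proof.* Choose a finite set $Q\subset(0,1]$ such that each pure $x$ satisfies $C_q(L_x)-C_q(L_X)>2d/3$ for some $q\in Q$. Halve all losses. Then, independently for each division and with probability $\epsilon$, replace all of its losses by $1$.

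For small $\epsilon>0$, the selected differences exceed $d/3$, and $C_q(L_X)\le2n/3$ for all $q\in Q$. Every strategy now has essential supremum $n$. Put
$$\gamma_q=\frac{n/3}{n-C_q(L_X)}\in[\tfrac13,1],\qquad \rho(L)=\max_{q\in Q}\big\{\gamma_qC_q(L)+(1-\gamma_q)\operatorname{ess\,sup}L\big\}.$$
This risk measure is coherent. At $L_X$, every term of the maximum equals $2n/3$. At each $L_x$, some term exceeds $2n/3+d/9$. $\square$

The upper bounds require some facts about independent sums. Let $W$ be a constant plus a sum of $r$ independent variables with values in $[0,1]$. Write $\mu=\mathbb EW$ and $\bar w=\operatorname{ess\,sup}W$, and define
$$\Lambda(\theta)=\log\mathbb Ee^{\theta W},\qquad I(v)=\sup_{\theta\ge0}\{\theta v-\Lambda(\theta)\},\qquad h(z)=\inf_{\theta>0}\frac{\Lambda(\theta)+z^2/2}{\theta}\quad(z\ge0).$$
The function $h$ is the entropic value-at-risk of Ahmadi-Javid (2012). Under the tilted measure $d\mathbb P_\theta=e^{\theta W-\Lambda(\theta)}d\mathbb P$, the summands remain independent, and $W$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)\le r/4$.

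If $W$ is not constant, then $\Lambda'$ maps $[0,\infty)$ increasingly onto $[\mu,\bar w)$, and
$$h(z_\theta)=\Lambda'(\theta),\qquad\text{where}\quad \frac{z_\theta^2}2=I(\Lambda'(\theta))=\int_0^\theta u\,\Lambda''(u)\,du.\tag{4}$$
Moreover, $z_\theta$ increases to a limit $z_\infty\le\infty$ with $e^{-z_\infty^2/2}=\mathbb P(W=\bar w)$, and $h(z)=\bar w$ for $z\ge z_\infty$.

**Lemma 2 (Tails of Independent Sums).**

*(i) The function $h$ is nondecreasing and $\sqrt r/2$-Lipschitz, with $h(0)=\mu$. If $q=e^{-z^2/2}$, then $C_q(W)\le h(z)$.*

*(ii) For $v\in[\mu,\bar w]$ we have $\mathbb P(W\ge v-2\sqrt r)\ge\frac34e^{-I(v)}$. In particular, $\mathbb P(W\ge h(z)-2\sqrt r)\ge\frac34e^{-z^2/2}$.*

*(iii) For $v\in[\mu,\bar w)$ and $s>0$, there is $\theta\ge4s/r$ with $\Lambda(\theta)-\theta(v+s)\le-I(v)-2s^2/r$.*

*Proof.* We may assume that $W$ is not constant.

(i) Differentiating (4) gives $h'(z_\theta)=z_\theta/\theta\in[0,\sqrt r/2]$. Jensen's inequality in (1) gives $e^{\theta C_q(W)}\le\mathbb Ee^{\theta W}/q$, which proves the last claim.

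(ii) If $v-\sqrt r\le\mu$, apply Chebyshev's inequality. Otherwise choose $\theta$ with $\Lambda'(\theta)=v-\sqrt r$. The event $\{v-2\sqrt r\le W\le v\}$ has $\mathbb P_\theta$-probability at least $3/4$. Its $\mathbb P$-probability is therefore at least $\frac34e^{\Lambda(\theta)-\theta v}\ge\frac34e^{-I(v)}$. Finally, $I(h(z))\le z^2/2$ by the definition of $h$.

(iii) Let $\Lambda'(\theta_0)=v$, $\eta=4s/r$ and $\theta=\theta_0+\eta$. Then $\Lambda(\theta)\le\Lambda(\theta_0)+\eta v+r\eta^2/8$. Hence $\Lambda(\theta)-\theta(v+s)\le-I(v)+r\eta^2/8-\eta s=-I(v)-2s^2/r$. $\square$

## 4 Problems that Reward Randomization

The coin in Example 1 has advantage at least $1/8$ by (3). We now treat the other three settings.

**Independent Risks and a Shared Die.** Letting all divisions take a risk half of the time can be better than letting a fixed fraction of them take it.

**Theorem 2.** *For all large $n$, there is a problem with independent risks and two projects per division in which one shared fair coin has advantage at least $\sqrt n/1200$.*

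*Proof.* Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs with partial sums $S_k$. Division $j$ has a safe loss $\frac12$ and a risky loss $\frac12+\frac14\big(\varepsilon_j-\frac1{50\sqrt n}\big)$. If $k$ divisions take the risk, the normalized loss $(4L_x-2n)/\sqrt n$ is distributed as
$$Z_k=\frac{S_k}{\sqrt n}-\frac k{50n}.$$
Let $M$ be the fair mixture of $Z_0$ and $Z_n$. It suffices to show that $\Delta(Z_k,M)\ge1/300$ for all $k$.

For $k<n/3$ this follows from $\mathbb EZ_k-\mathbb EM\ge1/300$. For $k\ge n/3$, we use that $\mathbb E(S_k)_+$ is nondecreasing in $k$ to obtain
$$\mathbb E(Z_k)_+-\mathbb EM_+\ge\frac{\mathbb E(S_{\lceil n/3\rceil})_+}{\sqrt n}-\frac1{50}-\frac{\mathbb E(S_n)_+}{2\sqrt n}.$$
By the central limit theorem, the right side tends to $(3^{-1/2}-\frac12)/\sqrt{2\pi}-\frac1{50}>\frac1{100}$. For large $n$, criterion (2) thus fails at $t=0$ and $d=1/300$. $\square$

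**Arbitrary Risks and a Shared Die.** Dependent risks can impose a large penalty on every split of the divisions between two projects.

**Theorem 3.** *For even $n$, there is a problem with two projects per division in which one shared fair coin has advantage at least $n/36$.*

*Proof.* Let $x\in\{0,1\}^n$ and $k=\sum_jx_j$. Three scenarios have probabilities $4/7$, $2/7$ and $1/7$. In them, division $j$ loses $x_j/4$, $(2-x_j)/4$ and $(3+x_j\zeta_j)/4$, respectively. Here $\zeta$ is uniform on the sign vectors with sum zero, independently of the scenario. Thus $4L_x$ equals
$$k\in[0,n],\qquad 2n-k\in[n,2n],\qquad 3n+\langle x,\zeta\rangle\in[2n,4n].$$
Let $X$ equal $(0,\dots,0)$ or $(1,\dots,1)$ with equal probability. Taking $q=1$, $q=3/7$ and $q\downarrow0$ gives
$$4\Delta(L_x,L_X)\ge\max\Big\{\frac27\Big(k-\frac n2\Big),\ \frac23\Big(\frac n2-k\Big),\ \frac n2-\Big|k-\frac n2\Big|\Big\}\ge\frac n9.\qquad\square$$

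**Arbitrary Risks and Private Dice.** This case is more delicate, because a typical outcome of the private coins is itself a pure strategy. We split the firm into $\sqrt n$ blocks of $\sqrt n$ divisions. One family of scenarios penalizes the pure strategies whose blocks are unevenly split between the two projects. A further scenario penalizes those whose blocks are evenly split. Every pure strategy incurs one of these penalties relative to the coins.

**Theorem 4.** *There is $c_0>0$ such that, for every sufficiently large power of four $n$, there is a problem with two projects per division in which private fair coins have advantage at least $c_0\sqrt n$.*

The proof is in Appendix A.

Adding divisions with zero losses does not change the advantage. Theorems 2–4 therefore extend to all large $n$ with smaller constants, and Example 1 covers the remaining $n$ and the first setting. Lemma 1 now yields Theorem 1(ii).

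## 5 Limits to Randomization

The advantage never exceeds $n$. We prove the other three upper bounds in turn.

We describe a private strategy by its probability vectors $y=(y_1,\dots,y_n)$ and write $L_y$ for its loss. Division $j$ *randomizes* if $y_j$ has more than one positive entry. We write $y'\ll y$ if $y_{ja}=0$ implies $y'_{ja}=0$.

### 5.1 Independent Risks and a Shared Die

**Theorem 5.** *If the risks are independent, every randomized strategy has advantage at most $4\sqrt n$.*

*Proof.* Let $h_x$ be the function $h$ associated with $L_x$, and let $Q(z)=C_{\exp(-z^2/2)}(L_X)$. For an integer $k\ge1$, call $x$ *$k$-bad* if
$$h_x(2k-2)-2\sqrt n>Q(2k),$$
and let $\beta_k$ be the probability that $X$ is $k$-bad. Since $C_q\ge V_q$, Lemma 2(ii) gives
$$e^{-2k^2}\ge\mathbb P(L_X>Q(2k))\ge\tfrac34\beta_ke^{-2(k-1)^2}.$$
Hence $\beta_k\le\frac43e^{2-4k}$ and $\sum_kk\beta_k\le\frac14$.

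Call $x$ *good* if it is not $k$-bad for any $k$. Then $X$ is good with probability at least $3/4$. By Lemma 2(i), a $k$-bad strategy satisfies $h_x(0)-Q(0)\ge-k\sqrt n$. As $\mathbb Eh_X(0)=\mathbb EL_X=Q(0)$, it follows that
$$\mathbb E\big[(h_X(0)-Q(0))\,\mathbf 1_{\{X\text{ good}\}}\big]\le\sqrt n/4.$$
Some good $x$ therefore satisfies $h_x(0)\le Q(0)+\sqrt n/3$.

For $z<2$, this strategy has $h_x(z)\le h_x(0)+\sqrt n\le Q(z)+2\sqrt n$. For $2k\le z<2k+2$ with $k\geq 1$, it has
$$h_x(z)\le h_x(2k-2)+2\sqrt n\le Q(2k)+4\sqrt n\le Q(z)+4\sqrt n.$$
Lemma 2(i) now gives $\Delta(L_x,L_X)\le4\sqrt n$. $\square$

### 5.2 Independent Risks and Private Dice

In this setting both $L_x$ and $L_y$ are independent sums. The next lemma, proved in Appendix B, allows us to compare them through their exponential moments.

**Lemma 3.** *Let $W$ and $W'$ each be a constant plus a finite sum of independent variables with values in $[0,1]$. If $\mathbb Ee^{\theta W'}\le\mathbb Ee^{\theta W}$ for all $\theta\ge0$, then $\Delta(W',W)\le64$.*

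This leaves infinitely many moments to control. We halve the number of surplus projects repeatedly, at a cost that is small when this number is large. Let $\Lambda_y(\theta)=\log\mathbb Ee^{\theta L_y}$, and call $\sum_j(|\operatorname{supp}y_j|-1)$ the *surplus* of $y$.

**Lemma 4.** *Assume that the risks are independent and that $y$ has surplus $N\ge12$. Then there is a private strategy $y'$ with surplus at most $N/2$ and*
$$\Lambda_{y'}(\theta)\le\Lambda_y(\theta)+576\,\frac{\log N}N\,\theta\qquad\forall\theta\ge0.$$

*Proof.* We leave the divisions that do not randomize unchanged. Their contributions cancel, so we omit them. There remain $r\le N$ divisions, and thus $0\le\Lambda_y'\le N$ and $\Lambda_y''\le N/4$.

Let $k=\lfloor N/6\rfloor\ge N/12$. Form a grid $\Theta\subset[N^{-2},N^2]$ from the points $N^{-2+4i/k}$, $i=0,\dots,k$. For each $i=1,\dots,k-1$, add one point of this interval at which $\Lambda_y'=iN/k$, if such a point exists. Then $|\Theta|\le2k$, and $\Lambda_y'$ increases by at most $N/k$ between consecutive grid points.

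Write $m_{ja}(\theta)=\mathbb Ee^{\theta\xi_{ja}}$. Consider the polytope of private strategies $p\ll y$ that satisfy
$$\sum_j\frac{\sum_ap_{ja}m_{ja}(\theta)}{\sum_ay_{ja}m_{ja}(\theta)}=r\quad\forall\theta\in\Theta,\qquad\sum_{(j,a):\,y_{ja}>0}\frac{p_{ja}}{y_{ja}}=N+r.$$
It contains $y$. Let $y'$ be one of its vertices. Including the $r$ normalizations, there are at most $r+2k+1$ equations, so $y'$ has surplus at most $2k+1\le N/2$. The inequality $\log u\le u-1$ shows that $\Lambda_{y'}\le\Lambda_y$ on $\Theta\cup\{0\}$.

Let $\alpha<\beta$ be consecutive points of $\Theta\cup\{0\}$ and let $\theta\in[\alpha,\beta]$. By convexity, $\Lambda_{y'}$ lies below the chord of $\Lambda_y$ on this interval. Therefore
$$\Lambda_{y'}(\theta)-\Lambda_y(\theta)\le(\theta-\alpha)\big(\Lambda_y'(\beta)-\Lambda_y'(\alpha)\big).$$
If $\alpha=0$, the right side is at most $\theta/N$. Otherwise it is at most
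$$\theta\,\log\frac\beta\alpha\cdot\frac Nk\le\theta\,\frac{4N\log N}{k^2}\le576\,\frac{\log N}N\,\theta.$$
Finally, for $\theta\ge N^2$, the last equation of the polytope gives
$$\Lambda_{y'}(\theta)-\Lambda_y(\theta)\le\sum_j\log\max_{a:\,y_{ja}>0}\frac{y'_{ja}}{y_{ja}}\le2N\le\frac{2\theta}N.\qquad\square$$

**Theorem 6.** *If the risks are independent, every private strategy has advantage at most $400$.*

*Proof.* Starting from $y$, apply Lemma 4 until the surplus is at most $11$. The coefficients of $\theta$ add up to at most
$$576\sum_{i\ge0}\frac{\log(12\cdot2^i)}{12\cdot2^i}=96\log24<306.$$
Fix the at most $11$ divisions that still randomize arbitrarily. The resulting pure strategy satisfies $\mathbb Ee^{\theta(L_x-317)}\le\mathbb Ee^{\theta L_y}$ for all $\theta\ge0$. Lemma 3 gives $\Delta(L_x,L_y)\le381$. $\square$

### 5.3 Arbitrary Risks and Private Dice

Rounding all losses down to multiples of $1/n$ changes the advantage by at most one. Until Theorem 7, we therefore assume that there are finitely many scenarios $\omega$. We write $\mathbb E_y$ for the expectation over the dice in a fixed scenario, and $\mathbb E_\omega$ for the expectation over scenarios.

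Exponential moments now factor over the divisions only within a scenario, so we must control sums of products. The next lemma plays the role of the Shapley–Folkman lemma for $m$ such sums. Its conclusion does not depend on the number of terms or on the menu sizes.

**Lemma 5.** *Let $r$ divisions randomize under $y$. Let $\mathcal I_1,\dots,\mathcal I_m$ be disjoint finite index sets, where each index $i$ carries a scenario $\omega_i$ and numbers $c_i,\theta_i>0$. Assume that*
$$\sum_{i\in\mathcal I_l}c_i\,\mathbb E_ye^{\theta_iL(\omega_i)}\le1\qquad(l=1,\dots,m).$$
*Then for every $\delta>0$ there is a private strategy $y'\ll y$ under which at most $m(1+1/\delta)$ divisions randomize and*
$$\sum_{i\in\mathcal I_l}c_i\,\mathbb E_{y'}e^{\theta_i(L(\omega_i)-\delta r)}\le2\qquad(l=1,\dots,m).$$

*Proof.* Let $\beta=1/(1+\delta)$. For private strategies $p\ll y$, define
$$G_i(p)=\Big(\mathbb E_pe^{(1+\delta)\theta_i(L(\omega_i)-\delta r)}\Big)^{\beta},\qquad F_l=\sum_{i\in\mathcal I_l}c_iG_i,\qquad\Psi=\sum_{l=1}^mF_l^m.$$
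Among the minimizers of $\Psi$, let $y'$ have the fewest positive entries.

*Step 1: The inequalities.* Under $y$, the variable $W=L(\omega_i)$ ranges in an interval of length $r$. Hence $\mathbb E_ye^{(1+\delta)\theta_iW}\le e^{\delta\theta_ir}(\mathbb E_ye^{\theta_iW})^{1+\delta}$, which implies $G_i(y)\le\mathbb E_ye^{\theta_iW}$. It follows that $\Psi(y')\le\Psi(y)\le m$, and so $F_l(y')\le m^{1/m}\le2$. Jensen's inequality gives $\mathbb E_{y'}e^{\theta_i(L(\omega_i)-\delta r)}\le G_i(y')$, as required.

*Step 2: The count.* Let $J$ be the set of divisions that randomize under $y'$. We may assume that $|J|>m$. For each $j\in J$, select two projects in the support of $y'_j$ and move probability $\tau_j$ from one to the other. This is feasible for all $\tau$ near $0\in\mathbb R^J$. Since the dice are independent, there are vectors $g_i\in\mathbb R^J$ with
$$G_i(\tau)=G_i(0)\prod_{j\in J}(1+g_{ij}\tau_j)^\beta.$$
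Consequently,
$$\nabla^2G_i(0)=\beta^2G_i(0)\Big(g_ig_i^\top-(1+\delta)\operatorname{diag}(g_{ij}^2)_{j\in J}\Big).$$
Define the positive semidefinite matrix
$$\Gamma=\sum_l\sum_{i\in\mathcal I_l}mF_l(0)^{m-1}c_i\,\beta^2G_i(0)\,g_ig_i^\top,$$
and let $D$ be its diagonal part. If $D_{jj}=0$, then $g_{ij}=0$ for all $i$. In that case $\Psi$ does not depend on $\tau_j$, and we could remove a project from the support of $y'_j$. Our choice of $y'$ thus ensures that $D$ is positive definite.

On the subspace orthogonal to all $\nabla F_l(0)$, the quadratic form of $\nabla^2\Psi(0)$ equals that of $\Gamma-(1+\delta)D$. This form is nonnegative because $\tau=0$ is a minimizer, and the subspace has dimension at least $|J|-m$. Hence $D^{-1/2}\Gamma D^{-1/2}$ has at least $|J|-m$ eigenvalues that are at least $1+\delta$. This matrix is positive semidefinite with trace $|J|$. We conclude that $(1+\delta)(|J|-m)\le|J|$, that is, $|J|\le m(1+1/\delta)$. $\square$

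**Lemma 6.** *If $r\ge25$ divisions randomize under $y$, then there is a private strategy $y'$ under which at most $r/2$ divisions randomize and $\Delta(L_{y'},L_y)\le20(nr)^{1/4}$.*

*Proof.* Put $s=4(nr)^{1/4}\ge4\sqrt r$ and $m=\lceil\sqrt r\,\rceil\le r/4$. Split the thresholds $T=\{0,s,\dots,\lceil n/s\rceil s\}$ as evenly as possible into $m$ groups. Each group has at most $n/(4r)+3\le4n/r$ elements.

*Step 1: Exponential upper estimates.* Fix $t\in T$ and a scenario $\omega$. We use the notation of Lemma 2 for $W=L(\omega)$ under $y$. Set
$$v=\max\{\mu,t+s\},\qquad B_{t\omega}=(\mu-t-s)_+,\qquad D_{t\omega}=\mathbb E_y(W-t)_+-B_{t\omega}\ge0.$$
If $v\ge\bar w$, let $\psi_{t\omega}=0$. Otherwise let $\psi_{t\omega}(w)=\theta^{-1}e^{\theta(w-v-s)}$, with $\theta$ from Lemma 2(iii). Since $w-t-2s=B_{t\omega}+(w-v-s)$, in both cases
$$(w-t-2s)_+\le B_{t\omega}+\psi_{t\omega}(w)\qquad\forall w\le\bar w.\tag{5}$$

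Suppose that $v<\bar w$. We claim that $D_{t\omega}\ge\frac{3s}8e^{-I(v)}$. If $\mu\ge t+s$, then $D_{t\omega}\ge s$. Otherwise $B_{t\omega}=0$ and $v-2\sqrt r\ge t+s/2$, so the claim follows from Lemma 2(ii). Lemma 2(iii) now gives
$$\mathbb E_y\psi_{t\omega}(W)\le\frac r{4s}e^{-I(v)-2s^2/r}\le e^{-32\sqrt{n/r}}\,D_{t\omega}\le\frac r{8n}\,D_{t\omega}.\tag{6}$$
The final bound in (6) also holds when $\psi_{t\omega}=0$.

*Step 2: Rounding.* Let $D_t=\mathbb E_\omega D_{t\omega}$. If $D_t=0$, then all $\psi_{t\omega}$ vanish. By (6), each group satisfies
$$\sum_{t\text{ in the group},\ D_t>0}\frac2{D_t}\,\mathbb E_\omega\mathbb E_y\,\psi_{t\omega}(L(\omega))\le1.$$
Apply Lemma 5 to these $m$ inequalities with $\delta=4m/r$. We obtain $y'\ll y$ with at most $m+r/4\le r/2$ randomizing divisions and
$$\mathbb E_\omega\mathbb E_{y'}\,\psi_{t\omega}(L(\omega)-4m)\le D_t\qquad\forall t\in T.$$
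Because $y'\ll y$, we may apply (5) to $w=L(\omega)-4m$ under $y'$. This yields
$$\mathbb E(L_{y'}-4m-2s-t)_+\le\mathbb E_\omega B_{t\omega}+D_t=\mathbb E(L_y-t)_+\qquad\forall t\in T.$$

*Step 3: Other thresholds.* Rounding $t\in[0,n]$ up to a point of $T$ shows that $\mathbb E(L_{y'}-4m-3s-t)_+\le\mathbb E(L_y-t)_+$. For $t>n$ the left side vanishes. As $t$ decreases below zero, the right side grows at unit rate and the left side grows no faster. By (2), $\Delta(L_{y'},L_y)\le4m+3s\le5s$. $\square$

**Theorem 7.** *For arbitrary risks, every private strategy has advantage at most $160\sqrt n$.*

*Proof.* Round the losses as above, and apply Lemma 6 until at most $24$ divisions randomize. Fix those arbitrarily. By the triangle inequality, the advantage is at most
$$1+20\sqrt n\sum_{i\ge0}2^{-i/4}+24\le160\sqrt n.\qquad\square$$

Theorems 5–7 and (3) prove Theorem 1(i).

## 6 A Remark about Fixed Risk Measures

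The risk measures produced by Lemma 1 depend on $n$ and react to very rare events. One may wonder whether growing gains also occur under a measure in everyday use. Following Delage et al. (2019), call $\rho$ *randomization-receptive* if some mixture of two losses has strictly lower risk than both. If $\rho$ is not randomization-receptive, induction on the support shows that no strategy has a positive gain.

**Theorem 8.** *Fix a randomization-receptive coherent risk measure $\rho$.*

*(i) There is $c_\rho>0$ such that, for all $n\ge2$, one shared (possibly biased) coin gains at least $c_\rho\sqrt n$ in some problem with $n$ divisions and arbitrary risks.*

*(ii) If $\rho$ is Lipschitz in the $\mathcal L_p$ norm for some $p\in[1,\infty)$, then every gain is at most $C_\rho\sqrt n$, where $C_\rho$ depends only on $\rho$.*

*Proof.* (i) By the theorem of Kusuoka (2001), together with Jouini et al. (2006), $\rho$ is a supremum of mixtures $\int C_q\,\nu(dq)$. Since $\rho$ is not the expectation, one of these mixtures has $\kappa=\int(1-q)\,\nu(dq)>0$. If $\mathbb EW=0$, the concave function $q\mapsto qC_q(W)$ vanishes at $0$ and $1$ and has maximum $\mathbb EW_+$. Hence $C_q(W)\ge(1-q)\mathbb EW_+$, and so $\rho(W)\ge\kappa\,\mathbb EW_+$.

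By scaling, there are losses $U,V\in[-1,1]$ and a number $\gamma>0$ such that some mixture of $U$ and $V$ has risk $\rho_*-2\gamma$, where $\rho_*=\min\{\rho(U),\rho(V)\}\le1$. We may assume that $n$ is even. Let $\zeta$ be uniform on the sign vectors with sum zero, independently of $(U,V)$, and let $\beta=\min\{1,\kappa\gamma/24\}$.

Give division $j$ the losses $\beta V/\sqrt n$ for $x_j=0$ and $\beta U/\sqrt n+\zeta_j$ for $x_j=1$. These lie in $[-2,2]$, and mapping them to $[0,1]$ divides the gain by four. With $u=\sum_jx_j/n$, we have
$$L_x=\beta\sqrt n\,\big(uU+(1-u)V\big)+\langle x,\zeta\rangle.$$
A coin that chooses between $u=0$ and $u=1$ achieves the risk $\beta\sqrt n(\rho_*-2\gamma)$.

If $\min\{u,1-u\}\le\gamma/2$, then convexity and the symmetry of $\zeta$ give
$$\rho(L_x)\ge\beta\sqrt n\,\rho\big(uU+(1-u)V\big)\ge\beta\sqrt n(\rho_*-\gamma).$$
Otherwise, generate $\zeta$ by drawing a uniform perfect matching and placing opposite random signs on each pair. Given the matching, $\langle x,\zeta\rangle$ is a sum of $K\le n/2$ fair signs, where $K$ counts the pairs on which $x$ is not constant. We have $\mathbb EK\ge nu(1-u)\ge\gamma n/4$. By Khintchine's inequality, a sum of $K$ fair signs has expected absolute value at least $\sqrt{K/3}$. Thus
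$$\mathbb E\langle x,\zeta\rangle_+\ge\frac{\mathbb EK}{3\sqrt n}\ge\frac{\gamma\sqrt n}{12},$$
and $\rho(L_x)\ge\kappa\gamma\sqrt n/12-\beta\sqrt n\ge\beta\sqrt n\,\rho_*$. In both cases the coin gains at least $\beta\gamma\sqrt n$ before rescaling.

(ii) Let $\bar L$ be the conditional expectation of $L_X$ given all project losses. By Jensen's inequality, (2) and (3), we have $\rho(\bar L)\le\rho(L_X)$. Let $y$ be the private strategy with the same marginals as $X$. Hoeffding's inequality, applied conditionally on the losses, gives $\|L_y-\bar L\|_p\le K_p\sqrt n$ for a constant $K_p$. Some pure $x$ therefore satisfies $\|L_x-\bar L\|_p\le K_p\sqrt n$, and the Lipschitz property completes the proof. $\square$

The mean semi-deviation $\mathbb EL+\alpha\|(L-\mathbb EL)_+\|_p$ with $\alpha\in(0,1]$ and $p\in[1,\infty)$ is coherent and Lipschitz in $\mathcal L_p$. Delage et al. (2019) show that it is randomization-receptive. With arbitrary risks and a shared die, its largest gain is therefore $\Theta(\sqrt n)$.

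## 7 Conclusion

Summing many discrete decisions substitutes for convexity, up to a bounded error, when both the risks and the dice are independent. Dropping either requirement raises the largest gain to order $\sqrt n$, and dropping both raises it to order $n$. All four orders are exact, for convex as well as for coherent risk measures.

The sublinear upper bounds require a known distribution. If each division bets on its own Ellsberg urn with losses $0$ and $1$, private coins reduce the worst-case expected loss from $n$ to $n/2$. It would be interesting to know which intermediate ambiguity sets keep the gain sublinear. We also leave open the best constants in Table 1 and the exact growth rates for a fixed risk measure in the other three settings.

## A Proofs: Problems that Reward Randomization

**Proof of Theorem 4.** Let $n=m^2$, where $m$ is a large power of two, and label the pure strategies by $x\in\{-1,1\}^n$. Split the divisions into $m$ blocks of size $m$. Let $s_b$ be the sum of the $x_j$ in block $b$, and let $\|s\|$ be the Euclidean norm of $(s_1,\dots,s_m)$.

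Let $\chi_1,\dots,\chi_{2m}\in\{-1,1\}^m$ be the rows of a Hadamard matrix together with their negatives. By orthogonality,
$$\max_l\,\langle\chi_l,s\rangle\ge\|s\|.\tag{7}$$
The problem has parameters $H\ge1$ and $\eta\in(0,\frac12)$, and two kinds of scenarios.

- The *ordinary* scenarios $l=1,\dots,2m$ have probabilities $q_l$ that are proportional to $e^{-Hl}$ and add up to $1-\eta$. In scenario $l$, a division $j$ in block $b$ loses $Hl/m+\chi_{lb}x_j$. The total loss is $Hml+\langle\chi_l,s\rangle$.
- The *extreme* scenario has probability $\eta$. In it, division $j$ loses $2H+2+x_j\zeta_j$. The sign vector $\zeta$ is independent of the scenario and has independent blocks. Each block has a probability mass function proportional to $1+\cos(\alpha\sum_j\zeta_j)$, where the sum runs over the block and $\alpha=1/\sqrt m$.

Let $X$ consist of independent fair signs. We show that $\Delta(L_x,L_X)\ge m/40$ for all $x$, with $H$ independent of $m$. All losses lie in $[-1,2H+3]$, so mapping them to $[0,1]$ proves the theorem with $c_0=1/(40(2H+4))$.

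*Step 1: Strategies with $\|s\|>m/10$.* In every ordinary scenario $l$, the loss $L_X$ is distributed as $m(Hl+Z)$, where $Z$ is a sum of $n$ fair signs divided by $m$. Fix $l$ and take $t=Hm(l-\frac12)$ in (1). This gives
$$C_{q_l}(L_X)\le t+m\sum_{k\in\mathbb Z}e^{-Hk}\,\mathbb E\big(H(k+\tfrac12)+Z\big)_++\frac{\eta(2H+3)n}{q_l}.$$
We bound the series using $u_+\le e^{4u}$, $\mathbb Ee^{\pm4Z}\le e^8$ and $\mathbb E|Z|\le1$. The term $k=0$ is at most $H/2+e^{8-2H}$. A term with $k\ge1$ is at most $e^{-Hk}(H(k+\frac12)+1)$. A term with $k=-i\le-1$ is at most $e^{8+2H-3Hi}\le e^{8-Hi}$.

The series is therefore at most $H/2+1/40$ for a sufficiently large universal constant $H$. We then choose $\eta$ so small that the last term is at most $m/40$ for every $l$. Thus
$$C_{q_l}(L_X)\le Hml+m/20.$$
On the other hand, $C_{q_l}(L_x)\ge Hml+\langle\chi_l,s\rangle$. By (7), $\Delta(L_x,L_X)\ge\|s\|-m/20>m/20$.

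*Step 2: Strategies with $\|s\|\le m/10$.* Total losses are at least $(2H+1)n$ in the extreme scenario and at most $(2H+1)n$ otherwise. Hence $C_{\eta q}(L_x)=(2H+2)n+C_q(\langle x,\zeta\rangle)$ for $q\in(0,1]$, and likewise for $X$.

Let $\tanh\theta=\frac12$, so that $0<\theta<1$. The variable $\langle X,\zeta\rangle$ is a sum of $n$ fair signs. Applying (3) to the entropic risk measure $\theta^{-1}\log\mathbb Ee^{\theta L}$ gives
$$\Delta(L_x,L_X)\ge\Delta\big(\langle x,\zeta\rangle,\langle X,\zeta\rangle\big)\ge\frac1\theta\log\frac{\mathbb Ee^{\theta\langle x,\zeta\rangle}}{\cosh^n\theta}.\tag{8}$$
Since $\cosh(\theta x_j+\mathrm i\alpha)=\cosh\theta\,(\cos\alpha+\frac{\mathrm i}2x_j\sin\alpha)$, block $b$ contributes to the ratio in (8) the factor
$$\frac{1+\operatorname{Re}\prod_{j\text{ in block }b}\big(\cos\alpha+\frac{\mathrm i}2x_j\sin\alpha\big)}{1+\cos^m\alpha}=\frac{1+\kappa_1\cos(\alpha's_b)}{1+\kappa_0}.$$
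Here $\kappa_0=\cos^m\alpha$, $\kappa_1=(1-\frac34\sin^2\alpha)^{m/2}$ and $\alpha'=\arctan(\frac12\tan\alpha)\in(0,\alpha)$.

As $m\to\infty$, we have $\kappa_0\to e^{-1/2}$ and $\kappa_1\to e^{-3/8}$. For large $m$, it follows that $\kappa_1\le\frac34$ and $\log\frac{1+\kappa_1}{1+\kappa_0}\ge\frac1{25}$. The mean value theorem gives
$$\log(1+\kappa_1\cos u)\ge\log(1+\kappa_1)-\frac{\kappa_1(1-\cos u)}{1-\kappa_1}\ge\log(1+\kappa_1)-\tfrac32u^2.$$
Summing over the blocks, we find that the logarithm in (8) is at least
$$\frac m{25}-\frac{3\|s\|^2}{2m}\ge\frac m{40}.\qquad\square$$

## B Proofs: Limits to Randomization

**Proof of Lemma 3.** We use two normal approximation bounds. Let $Y$ be a sum of independent centered variables bounded by $1$ in absolute value, with variance $\sigma^2>0$, and let $G\sim N(0,\sigma^2)$. The absolute third moments of the summands add up to at most $\sigma^2$. The Berry–Esseen theorem (Shevtsova 2010) and the mean central limit theorem (Goldstein 2010) therefore give
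$$\sup_t|\mathbb P(Y\le t)-\mathbb P(G\le t)|\le\frac1\sigma,\qquad\int_0^1|V_u(Y)-V_u(G)|\,du\le1.\tag{9}$$
Let $\varphi$ and $\bar\Phi$ denote the standard normal density and tail function. We first show that every sum $W$ as in the lemma satisfies
$$\mathbb P\big(W>h(z)+19\big)\le\bar\Phi(z)\le\mathbb P\big(W>h(z)-37\big)\qquad\forall z\ge0.\tag{10}$$
This is clear if $W$ is constant. It is also clear if $z\ge z_\infty$, because then $h(z)=\bar w$ and $\mathbb P(W=\bar w)\ge e^{-z^2/2}\ge\bar\Phi(z)$. It remains to treat $z=z_\theta$.

*Step 1: Tilted probabilities.* Fix $\theta\ge0$. Let $Y=W-\Lambda'(\theta)$, $\sigma^2=\Lambda''(\theta)$ and $G\sim N(0,\sigma^2)$. For all $\ell\in[0,\infty]$,
$$\mathbb P_\theta(19<Y\le19+\ell)\le\mathbb P(0<G\le18+\ell),\qquad\mathbb P_\theta(-18<Y\le18+\ell)\ge\mathbb P(0<G\le\ell).$$
If $\sigma<9$, both inequalities follow from $\mathbb P_\theta(|Y|\ge18)\le\frac14\le\mathbb P(0<G\le18)$. If $\sigma\ge9$, they follow from (9). Indeed, the error on an interval is at most $2/\sigma\le9\varphi(1)/\sigma\le\mathbb P(0<G\le18)$, and the density of $G$ is symmetric and decreases on the positive axis.

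Define $R(u)=\int_0^\infty e^{-uv}\varphi(v)\,dv=e^{u^2/2}\bar\Phi(u)$. Average the two inequalities over an exponential variable $\ell$ with rate $\theta$, taking $\ell=\infty$ if $\theta=0$. This yields
$$\mathbb E_\theta\big[e^{-\theta Y}\mathbf 1_{\{Y>19\}}\big]\le e^{-\theta}R(\theta\sigma),\qquad\mathbb E_\theta\big[e^{-\theta Y}\mathbf 1_{\{Y>-18\}}\big]\ge e^{-18\theta}R(\theta\sigma).\tag{11}$$

*Step 2: Removing the tilt.* Boundedness of the summands gives $|\Lambda'''|\le\Lambda''$. By (4), the numbers $z_\theta$ and $\theta\sigma$ thus differ by a factor of at most $e^{\theta/2}$. The same holds for $R(z_\theta)$ and $R(\theta\sigma)$, because $R(u)$ decreases while $uR(u)=\int_0^\infty e^{-v}\varphi(v/u)\,dv$ increases. Multiplying (11) by $e^{-z_\theta^2/2}$, we obtain
$$\mathbb P\big(W>\Lambda'(\theta)+19\big)\le\bar\Phi(z_\theta),\qquad\mathbb P\big(W>\Lambda'(\theta)-18\big)\ge e^{-19\theta}\,\bar\Phi(z_\theta).\tag{12}$$

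The first inequality is the left half of (10). For the right half, let $v=h(z)<\bar w$. If $v<\mu+19$, then (12) with $\theta=0$ gives $\mathbb P(W>v-37)\ge\frac12\ge\bar\Phi(z)$. Otherwise choose $\theta$ with $\Lambda'(\theta)=v-19$. Then
$$z^2/2=I(v)\ge\theta v-\Lambda(\theta)=z_\theta^2/2+19\theta.$$
Since $R$ decreases, $\bar\Phi(z)\le e^{-19\theta}\bar\Phi(z_\theta)\le\mathbb P(W>v-37)$. This proves (10).

*Step 3: Comparing the two sums.* The hypothesis of the lemma implies $h_{W'}\le h_W$, and in particular $\mathbb EW'\le\mathbb EW$. By (10), $V_u(W')\le V_u(W)+56$ at every continuity point $u\in(0,\frac12)$ of $u\mapsto V_u(W)$. Hence $C_q(W')\le C_q(W)+56$ for $q\le\frac12$.

For $q\ge\frac12$, let $Z$ be standard normal and put $\gamma=C_q(Z)/C_{1/2}(Z)\in[0,1]$. By (9), for every tail mass $q'\geq\frac12$, the value $C_{q'}(W)$ is within $2$ of $\mathbb EW+\sqrt{\operatorname{Var}W}\,C_{q'}(Z)$. Therefore
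$$\big|C_q(W)-\gamma\,C_{1/2}(W)-(1-\gamma)\,\mathbb EW\big|\le4,$$
and the same holds for $W'$. It follows that $C_q(W')\le C_q(W)+56\gamma+8\le C_q(W)+64$. $\square$
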